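# Pathwise Differentiability of the Mean Outcome under an Optimal Dynamic Treatment: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider subjects who are treated, and possibly censored, at finitely many time points, after which a bounded outcome is recorded. A treatment rule may respond to past treatments and to chosen summaries of the covariates. Van der Laan (2013) stated that the best mean outcome attainable by such rules is pathwise differentiable, with the efficient influence curve it would have if the optimal rule were known. This statement is known to fail at some laws with ties between treatments. We prove it, for any number of time points, at every law at which it is true, and we identify these laws.

The proof takes all expectations in one fixed trial, in which treatments are assigned by fair coins. There a perturbation of the law is just a perturbation of the outcome, and optimizing a treatment amounts to taking an absolute value. The derivative then follows from a short induction.

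## 1 Introduction

Suppose that a subject receives a sequence of binary treatments, each preceded by a measurement of covariates, and that a final outcome $Y$ is recorded unless the subject is censored. A dynamic treatment $d$ chooses each treatment from the earlier treatments and a summary $V$ of the covariates seen so far. Write $\Psi_d(P)$ for its mean outcome, as given by the G-computation formula (Robins, 1986). The parameter of interest is $\Psi(P)=\sup_d\Psi_d(P)$.

The main theorem of van der Laan (2013) is his Theorem 2 for one time point, Theorem 8 for two, and Theorem 22 for any number. It asserts that, under positivity and boundedness of $Y$, the parameter $\Psi$ is pathwise differentiable, and that its canonical gradient is that of $\Psi_d$ at an optimal rule $d=d_0$. As printed, the assertion is false: ties can create a kink, and the proposed gradient can have infinite variance. Section 2.1 gives an example of each.

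The difficulty with ties goes back to Robins (2004), who called laws with ties exceptional. Van der Laan and Luedtke (2014, 2015) established the two time-point theorem at non-exceptional laws. For one time point and rules that use all covariates, Luedtke and van der Laan (2016, Theorem 1) found the exact condition: assuming the proposed gradient has finite variance, ties are harmless precisely when the outcome has zero conditional variance at them. This is the closest earlier result.

A second line of work uses envelope arguments in the tradition of Danskin (1967). Kern et al. (2019) differentiate the optimal value of a finite-horizon Markov decision model with respect to its transition probabilities. Feng et al. (2024) exploit convexity for a single decision. Park et al. (2026, Proposition 2) treat a policy class over which the gradient is continuous at the optimum. For finite discounted Markov models, Wei (2025, Theorem 4.2 and Corollary 4.4) proves that the optimal value is pathwise differentiable exactly when all optimal policies share a gradient, and expresses this through residual variances. That proof uses compactness of the policy class.

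The blip-function argument of van der Laan (2013) bounds the movement of the blip along a path and then the probability of a near tie. With several time points it must also follow the effect of each perturbed rule on the earlier blips. An envelope argument must show that nearly optimal rules have nearly the right derivative, through compactness or a continuity assumption. The proof below has none of these steps. It computes no conditional expectation under a perturbed law and puts no topology on the rules. Its one limit argument is dominated convergence applied to $|B+\epsilon C|$. The same induction covers any number of time points, restricted covariates, censoring and ties.

The ingredients are familiar. Likelihood ratios between treatment regimes appear in Murphy et al. (2001). Adding the gains from later optimal decisions to the outcome is the device of Murphy (2003) and Robins (2004). Coding treatments as $\pm1$, so that a maximum becomes an absolute value, is standard in Q-learning (Chakraborty et al., 2010). Breaking ties by a perturbation is the lexicographic method of Dantzig et al. (1955). The contribution here is the proof obtained by combining them, and the extension of the criterion of Luedtke and van der Laan to several time points and restricted rules. No result from these papers is used in the proofs.

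### 1.1 Organization of article

Section 2 defines the problem. Section 3 describes the optimal rules and proves the key lemma. Section 4 computes the one-sided derivative at every law, which already gives the theorem at non-exceptional laws. Section 5 proves the necessary and sufficient condition, and Section 6 concludes.

## 2 Formulation of the problem: multiple time-point treatment

The data on one subject are
$$O=(L(0),A(0),\ldots,L(K),A(K),Y=L(K+1))\sim P_0,$$
with values in standard Borel spaces and with $Y$ bounded. Here $A(k)=(A_1(k),A_2(k))\in\{0,1\}^2$, where $A_1(k)$ is the treatment and $A_2(k)=1$ means uncensored. We code $A(k)$ by
$$\sigma_k=A_2(k)(2A_1(k)-1),$$
so that the two uncensored treatments are $\pm1$.

Let $H_k=(\bar L(k),\bar A(k-1))$ be the history up to $L(k)$, and let $H_k^-$ be the same history without $L(k)$. Let $Q_{0,k}$ be the conditional law of $L(k)$ given $H_k^-$, and $g_{0,k}$ that of $A(k)$ given $H_k$. The model leaves the $Q_k$ unrestricted and may restrict the $g_k$. Its laws satisfy positivity, which at $P_0$ reads
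$$g_{0,k}((a,1)\mid H_k)>0,\quad a=0,1,\quad\text{almost surely on uncensored histories.}\tag{1}$$

Let $V(k)$ be a function of $H_k$, with $V(k-1)$ a function of $V(k)$, and put $F_k=(\bar A(k-1),V(k))$. A rule $d$ consists of measurable functions $d(k)\in\{-1,1\}$ of $F_k$, $k=0,\ldots,K$. The law $P_d$ keeps the $Q_{0,k}$ and sets $\sigma_k=d(k)$. Define $\Psi_d(P_0)=E_{P_d}Y$ and $\Psi(P_0)=\sup_d\Psi_d(P_0)$, and likewise at other laws. A rule attaining the supremum at $P_0$ is called $V$-optimal.

We use the bounded-score paths of van der Laan (2013) and Luedtke and van der Laan (2016):
$$dQ_{\epsilon,j}=(1+\epsilon s_j)\,dQ_{0,j},\qquad S=\sum_{j=0}^{K+1}s_j,$$
where $s_j$ is a bounded function of $H_j$ with mean zero given $H_j^-$. The $g_k$ may stay fixed or move within the model, which does not affect $\Psi$. Their score $S_g$ is a sum of square-integrable functions of $(H_k,A(k))$ with mean zero given $H_k$.

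Write $P_0f=\int f\,dP_0$. The parameter is *pathwise differentiable* at $P_0$ if some mean-zero $D\in L^2(P_0)$ satisfies
$$\frac{d}{d\epsilon}\Psi(P_\epsilon)\Big|_{\epsilon=0}=P_0[D(S+S_g)]$$
along all these paths. The gradient $D$ is *canonical* if it lies in the closed linear span of the scores.

To define the proposed gradient, put $\bar Q^d_{K+1}=Y$. Obtain $\bar Q^d_{j-1}$ by integrating $\bar Q^d_j$ against $Q_{0,j}$, with $A(j-1)$ set by $d$. Thus $\bar Q_j^d=E_{P_d}(Y\mid H_j)$ and $\bar Q^d_{-1}=\Psi_d(P_0)$. With
$$I_{d,j}=\prod_{i<j}I(\sigma_i=d(i)),\qquad G_j=\prod_{i<j}g_{0,i}(A(i)\mid H_i),$$
let
$$D^*(d)=\sum_{j=0}^{K+1}D_j^*(d),\qquad D_j^*(d)=\frac{I_{d,j}}{G_j}\,(\bar Q^d_j-\bar Q^d_{j-1}).\tag{2}$$
This is the usual efficient influence curve for a fixed rule (Bang and Robins, 2005).

### 2.1 Two conditions that cannot be omitted

First, take constant covariates, fair-coin treatments, no censoring, and an independent Bernoulli$(1/2)$ outcome. Along the path with $S=s_{K+1}=A_1(K)(2Y-1)$,
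$$\Psi(P_\epsilon)=\tfrac12+\tfrac12\max(\epsilon,0),$$
which has no derivative at zero. The proof in van der Laan (2013) adds partial derivatives. It thereby omits the product of the change in the rule and the change in the blip, which is of order $\epsilon$ at a tie.

Second, take $K=0$ and no censoring. Let $V(0)=L(0)=W$ be uniform on $(0,1)$, and treat with probability $W$. Let $Y$ be Bernoulli$(1/2)$ under treatment and zero otherwise. There are no ties and (1) holds, but $P_0D^*(d_0)^2=\int_0^1(4w)^{-1}dw=\infty$.

## 3 Characterization of $V$-optimal rules in a fair-coin trial

Let $R$ be the law that keeps the $Q_{0,k}$, never censors, and draws each $\sigma_k$ by a fair coin. By (1) and induction over time, $R\ll P_0$. **From now on, $E$ without a subscript denotes expectation under $R$.** Conditional expectations of bounded functions are taken in bounded versions.

The law of $H_k$ under $P_d$ has density
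$$w_{d,k}=\prod_{i<k}(1+\sigma_i\,d(i))$$
with respect to its law under $R$. Write $w_d=w_{d,K+1}$. Since the summaries are nested, $w_{d,k}$ is a function of $F_k$. Hence, for bounded $X$,
$$E[w_{d,k+1}X]=E\big[w_{d,k}\{X+d(k)\,E(\sigma_kX\mid F_k)\}\big].\tag{3}$$

Put $T_k(X)=\sup_dE[w_{d,k}X]$. The weight $w_{d,k}$ is nonnegative and does not involve $d(k)$. Maximizing (3) over $d(k)$ first therefore gives
$$T_{k+1}(X)=T_k\big(X+|E(\sigma_kX\mid F_k)|\big).\tag{4}$$
Also $|T_k(X)-T_k(X')|\le 2^kE|X-X'|$.

Starting from $\tilde Y_{K+1}=Y$, define for $k=K,\ldots,0$
$$B_k=E(\sigma_k\tilde Y_{k+1}\mid F_k),\qquad \tilde Y_k=\tilde Y_{k+1}+|B_k|.$$
Call a rule *greedy* if $d(k)B_k=|B_k|$ for every $k$. Greedy rules differ only at *ties*, where $B_k=0$.

By (3), $E[w_{d,k+1}\tilde Y_{k+1}]\le E[w_{d,k}\tilde Y_k]$, with equality if $d$ is greedy. Thus every greedy rule is $V$-optimal, and
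$$\Psi(P_0)=E\tilde Y_0=EY+\sum_{k=0}^KE|B_k|.$$

To connect this with the usual terminology, note that for greedy $d$ we have $E(\tilde Y_k\mid F_k)=E\{(1+\sigma_kd(k))\tilde Y_{k+1}\mid F_k\}$. Iterating gives
$$B_k=E\Big\{\sigma_kY\prod_{i>k}(1+\sigma_id(i))\,\Big|\,F_k\Big\}.$$
So $2B_k$ is the blip-function: the effect of treatment $k$, given $F_k$, when later treatments are optimal.

The next lemma is the heart of the proof. It says that, under a small perturbation of the outcome in a given direction, one fixed greedy rule stays optimal to first order.

**Lemma 1** *For each $k=0,\ldots,K+1$ and each bounded $Z$, there is a greedy rule $d$, not depending on $\epsilon$, such that*
$$T_k(\tilde Y_k+\epsilon Z)=E[w_{d,k}(\tilde Y_k+\epsilon Z)]+o(\epsilon)\qquad\text{as }\epsilon\downarrow0.$$

**Proof:** For $k=0$ the weight is $1$ and there is nothing to prove. Assume the claim for $k$ and put $C=E(\sigma_kZ\mid F_k)$. Let $\delta$ be the sign of $B_k$ where $B_k\ne0$, and the sign of $C$ elsewhere, with $\delta=1$ if both vanish. The difference
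$$|B_k+\epsilon C|-\delta(B_k+\epsilon C)$$
lies between $0$ and $2\epsilon|C|$, and at each point it is zero for all small $\epsilon>0$. By dominated convergence its expectation is $o(\epsilon)$. So (4) gives
$$T_{k+1}(\tilde Y_{k+1}+\epsilon Z)=T_k\big(\tilde Y_k+\epsilon(Z+\delta C)\big)+o(\epsilon).$$
Apply the induction hypothesis to $Z+\delta C$, and reset $d(k)=\delta$ in the resulting rule. This keeps the rule greedy and leaves $w_{d,k}$ unchanged. The right-hand side becomes
$$E\big[w_{d,k}\{\tilde Y_{k+1}+\epsilon Z+d(k)(B_k+\epsilon C)\}\big]+o(\epsilon).$$
By (3), this is $E[w_{d,k+1}(\tilde Y_{k+1}+\epsilon Z)]+o(\epsilon)$. □

## 4 The pathwise derivative of the mean outcome under the $V$-optimal rule

We first include the standard calculation for a fixed rule. For integrable $f$, write
$$\Pi_jf=E_{P_0}(f\mid H_j)-E_{P_0}(f\mid H_j^-).$$
On $L^2(P_0)$ these are mutually orthogonal projections that annihilate $S_g$. The scores $s_j$ are exactly the functions $\Pi_jh$ with $h$ bounded, and $P_0[f\,\Pi_jh]=P_0[(\Pi_jf)h]$.

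**Lemma 2** *For every rule $d$, the function $D^*(d)$ is integrable, $\Pi_jD^*(d)=D_j^*(d)$, and*
$$E[w_dYS]=P_0[D^*(d)S].$$
*If $D^*(d)\in L^2(P_0)$, then it lies in the closed span of the scores $S$ and is orthogonal to every $S_g$.*

**Proof:** The ratio $I_{d,j}/G_j$ is a function of $H_j^-$, and is the density of the $P_d$-law of $H_j$ with respect to its $P_0$-law. So $D_j^*(d)$ is an integrable function of $H_j$ with mean zero given $H_j^-$. This proves the first two claims. Since $s_j$ has mean zero given $H_j^-$ under $P_d$ too,
$$E_{P_d}[Ys_j]=E_{P_d}[(\bar Q_j^d-\bar Q_{j-1}^d)s_j]=P_0[D_j^*(d)s_j]=P_0[D^*(d)s_j].$$
Sum over $j$. The last claim follows from $D^*(d)=\sum_j\Pi_jD^*(d)$, because bounded functions are dense in $L^2(P_0)$. □

The following theorem holds whether or not there are ties.

**Theorem 1** *Along each path there is a greedy rule $d$ such that*
$$\Psi(P_\epsilon)=\Psi(P_0)+\epsilon\,P_0[D^*(d)S]+o(\epsilon)\qquad\text{as }\epsilon\downarrow0.$$

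**Proof:** The likelihood ratio of the perturbed $Q$-factors is the same for all rules, so it can be absorbed into the outcome:
$$\Psi_d(P_\epsilon)=E\Big[w_dY\prod_j(1+\epsilon s_j)\Big]=E[w_d(Y+\epsilon YS)]+O(\epsilon^2).\tag{5}$$
The error is uniform in $d$, because $w_d$ is a probability density. Taking suprema gives $\Psi(P_\epsilon)=T_{K+1}(Y+\epsilon YS)+O(\epsilon^2)$. Now apply Lemma 1 with $k=K+1$ and $Z=YS$, and then Lemma 2. □

**Corollary 1** *Let $d_0$ be greedy. If $R(B_k=0)=0$ for all $k$ and $D^*(d_0)\in L^2(P_0)$, then $\Psi$ is pathwise differentiable at $P_0$ with canonical gradient $D^*(d_0)$.*

**Proof:** All greedy rules agree $R$-almost surely, so the slope in Theorem 1 is $E[w_{d_0}YS]=P_0[D^*(d_0)S]$. Reversing the path replaces $S$ by $-S$, so the left derivative is the same. Lemma 2 shows that $D^*(d_0)$ is a gradient and is canonical. □

This completes the proof at non-exceptional laws, for every $K$.

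## 5 The efficient influence curve: a necessary and sufficient condition

Let $P^*$ be the law under which treatment follows the sign of $B_k$ and a fair coin is tossed at each tie. With $\operatorname{sgn}0=0$, the law of $H_k$ under $P^*$ has $R$-density
$$w_k^*=\prod_{i<k}(1+\sigma_i\operatorname{sgn}B_i).$$
Consider the condition
$$\operatorname{Var}_{P^*}(Y\mid H_k)=0\quad P^*\text{-almost surely on }\{B_k=0\},\qquad k=0,\ldots,K.\tag{6}$$
In words, whenever optimal treatment leads to a tie, the history already determines the outcome of optimal treatment, however the ties are broken.

**Theorem 2** *Assume (1) and that $Y$ is bounded. Let $d_0$ be any $V$-optimal rule. Then $\Psi$ is pathwise differentiable at $P_0$ if and only if (6) holds and $D^*(d_0)\in L^2(P_0)$. In that case its canonical gradient is $D^*(d_0)$, the efficient influence curve of $\Psi_d$ with $d=d_0$ treated as known.*

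**Proof:** For any $V$-optimal $d$, the function $\Psi(P_\epsilon)-\Psi_d(P_\epsilon)$ is nonnegative and vanishes at zero. By (5) and Lemma 2, therefore,
$$\frac{d}{d\epsilon}\Psi(P_\epsilon)\Big|_{\epsilon=0}=P_0[D^*(d)S]\quad\text{whenever the left side exists.}\tag{7}$$

*Sufficiency.* Let $\tau$ be the first $k$ with $B_k=0$, and $\tau=K+1$ if there is none. The event $\{\tau=k\}$ is determined by $H_k$. Put $U_k=E_{P^*}(Y\mid H_k)$, with $U_{K+1}=Y$. By (6), $Y=U_\tau$ almost surely under $P^*$.

Let $d$ be greedy. Since $w_d\le2^{K+1}w^*_{K+1}$, we also have $Y=U_\tau$ almost surely under $P_d$. Moreover $w_{d,k}=w_k^*$ on $\{\tau=k\}$. Hence
$$E_{P_d}[Ys_j]=\sum_kE_{P_d}[I(\tau=k)U_ks_j]=\sum_{k\ge j}E[w_k^*I(\tau=k)U_ks_j],$$
where the terms with $k<j$ vanish because $s_j$ has mean zero given $H_j^-$.

The right side does not depend on $d$. Theorem 1, applied to $S$ and to $-S$, thus shows that the two-sided derivative exists. By (7) and Lemma 2, $D^*(d_0)$ is the canonical gradient.

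*Necessity.* Let $D$ be a gradient and let $d$ be $V$-optimal. Apply (7) with $g$ fixed and $S=\Pi_jh$, for arbitrary bounded $h$. This gives $\Pi_jD=D_j^*(d)$. In particular, $D^*(d_0)=\sum_j\Pi_jD$ is square integrable.

Define $N_k=\Psi(P_0)+\sum_{j\le k}G_j\Pi_jD$, a function of $H_k$ that does not depend on any rule. By (2), for each $V$-optimal $d$, almost surely under $P_0$ and hence under $P^*$,
$$N_k=\Psi(P_0)+\sum_{j\le k}I_{d,j}(\bar Q^d_j-\bar Q^d_{j-1}),\qquad k=0,\ldots,K+1.\tag{8}$$

For $t\in\{-1,1\}^{K+1}$, let $d^t$ be the greedy rule that chooses $t_k$ at a tie at time $k$. There are finitely many such rules, so (8) holds for all of them outside one null set. Fix an uncensored observation outside this set, with $w^*_{K+1}>0$ and $B_k=0$.

For $t=(\sigma_0,\ldots,\sigma_K)$, the observation follows $d^t$ throughout. Then (8) telescopes to $N_{K+1}=Y$. After reversing $t_k$, we have $I_{d^t,j}=0$ for all $j>k$, and (8) gives $N_{K+1}=N_k$. Thus $Y=N_k$ almost surely under $P^*$ on $\{B_k=0\}$, which proves (6). □

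### 5.1 Single time-point treatment

Let $K=0$ and $V(0)=L(0)=W$. At a tie the two arms have the same conditional mean, so the variance in (6) is the average of their conditional variances. Theorem 2 then gives Theorem 1 of Luedtke and van der Laan (2016).

For coarser $V$, zero variance within each arm is not enough. Take $V(0)$ constant, $W$ uniform on $\{-1,1\}$, and $Y=\sigma_0W$. Then $\Psi(P_\epsilon)=|E_{P_\epsilon}W|$ has a kink. Accordingly (6) fails, since $\operatorname{Var}_{P^*}(Y\mid W)=1$.

### 5.2 Summaries that are not nested

Theorem 2 remains true for the supremum $\Psi'$ over any smaller class of rules that contains all the $d^t$. Sufficiency follows by squeezing, since $\Psi_{d^t}\le\Psi'\le\Psi$ with equality at $P_0$. The proof of necessity used only $d_0$ and the $d^t$, and applies unchanged.

This covers the alternative to nesting that van der Laan (2013, Theorem 5) allows for two time points. There $V(1)$ need not contain $V(0)$, but under each static treatment the conditional mean of $Y$ given $(V(0),V(1))$ depends only on $V(1)$. Form the nested class by replacing $V(1)$ with $(V(0),V(1))$. The assumption makes $B_1$ a function of $(A(0),V(1))$, so the $d^t$ belong to the original class.

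## 6 Concluding remarks

The proof rests on two identities. Equation (5) moves the perturbation from the law to the outcome, so that all conditioning takes place under one law. Equation (4) reduces each optimization to an absolute value. Lemma 1 differentiates these absolute values one at a time.

Theorem 2 shows that the claim of van der Laan (2013) holds exactly when (6) holds and the proposed gradient has finite variance. No margin condition is needed, and the treatment probabilities need not be bounded away from zero. The asymptotic linearity of the targeted estimators in that paper is a separate matter, which depends on its remainder conditions and is not addressed here.
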